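# Robust Histograms in the Shuffle Model Need Many Messages: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheu and Zhilyaev gave a shuffle private histogram protocol that resists corrupt users because each user sends only two messages. We show that this relation between messages and robustness reverses when a user may hold $s$ items, and we determine it. With $n$ users, $m$ of them corrupt, and $k$ messages per user, the optimal maximum error is

$$\min\left\{1,\ \frac{m+\sqrt n}{n}\sqrt{\frac{s}{\min\{k,\,s,\,\varepsilon^2n\}}}\right\},$$

up to the sampling error $n^{-1/2}$, logarithmic factors, and an arbitrarily small power of $k/\varepsilon$. The lower bound covers all protocols. The upper bound comes from a general construction: one shuffler that only limits each user's total number of messages can emulate $b$ separately limited shufflers, using barely more than $b$ messages per user. The emulation takes one round, runs in polynomial time, and needs no setup or computational assumption.

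## 1 Introduction

In the shuffle model [BEM+17, CSU+19], users pass their messages through a service that hides who sent what, and the resulting multiset must be differentially private. The same anonymity shelters users who want to skew the result. The basic defence is a rate limit: nobody may send more messages than an honest user does.

Cheu and Zhilyaev [CZ22] sought histogram protocols that use few messages and that withstand manipulation. One protocol met both goals. Its users send two messages each, so a corrupt user moves a frequency estimate by only $O(1/n)$.

That protocol takes one item from each user. In applications such as counting words on keyboards, a user has many, say up to $s$. Lying about one's input still moves each frequency by at most $1/n$. But running the protocol once per item gives a corrupt user $2s$ messages, and all of them can be spent on one bin. This raises our first question.

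> *How robust can a shuffle private histogram be when each user sends $k$ messages?*

One remedy is to deploy many shufflers, each accepting one message per user. Asi, Feldman, Nelson, Nguyen, Talwar, and Zhou [AFN+24] point out that enforcing so many limits is far more expensive than enforcing one. They also prove that single-shuffler protocols that add up their messages are fragile, and suggest that one shuffler may not suffice when robustness matters.

> *Can one shuffler do the work of $b$ separately limited shufflers with about the same number of messages?*

### 1.1 Our Contributions

We answer both questions. Fix any constant $\eta>0$. The notation $\tilde O$ hides logarithmic factors whose exponent may depend on $\eta$. Define

$$\beta:=\min\{k,s,\varepsilon^2n\},\qquad \Psi:=\min\left\{1,\ \frac{m+\sqrt n}{n}\sqrt{\frac s\beta}\right\}.$$

**Theorem 1.1 (Informal).** *Let $\varepsilon\le1$, $\delta\le\varepsilon^3/s$, and $m\le n/2$. Consider $(\varepsilon,\delta)$-shuffle private $k$-message protocols for histograms with up to $s$ items per user.*

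*i. Some protocol has maximum error $\tilde O((\beta/\varepsilon^2)^\eta\,\Psi)$ against any $m$ corrupt users. Its messages have polylogarithmic length.*

*ii. Every protocol has maximum error at least $\Omega(\Psi/\sqrt{\log n})-2/\sqrt n$ under some attack.*

*iii. An attack that sees neither the data nor the honest messages already causes error $\Omega\big(\min\{1,\frac mn\sqrt{s/(k\log n)}\}\big)$.*

To read the theorem, take $\varepsilon$ constant and $n\ge s$. With $k\le s$ messages, a corrupt user is about $\sqrt{s/k}$ times as powerful as one who merely lies about their input. Every two-message protocol therefore loses a factor of about $\sqrt s$. Allowing more messages helps, although the attacker receives them too, and $s^{1\pm\eta}$ messages are necessary and sufficient to bring the loss down to a small power of $s$. The subtracted term in Part *ii* cannot be dropped, as [CZ22] shows for $s=1$.

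Part *i* rests on our answer to the second question.

**Theorem 1.2 (Informal).** *With $\tilde O(bn^\eta)$ messages per user, one shuffler can emulate $b$ single-message shufflers. The analyzer learns the $b$ multisets and nothing else. Inserting or deleting any $e$ messages changes each of the $b$ decoded multisets in at most $e/b$ elements.*

The overhead in both theorems is polylogarithmic times a small power, and we do not know whether the power can be removed. We make no claim that the hidden factors are practical.

**Techniques.** A rate limit bounds the *total* damage to the messages, while we need to bound the damage to *each* of $b$ outputs. Matrix rank converts one bound into the other. If a matrix of low-degree polynomials has small rank on average over enough points, then it has small rank at every point.

Each user therefore builds a polynomial matrix of rank one whose values at special points encode the user's $b$ messages. The user contributes its values at other points. A message adds a rank-one matrix at one point, so the attacker's budget bounds the average rank of the damage.

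Three further ideas make this private and cheap. First, a second layer of interpolation ensures that only $\tilde O(n)$ different rank-one matrices are used, up to scaling, so fake contributions can mask all of them. Second, these matrices are $\ell$-fold tensor products, which lowers the degree from about $bn$ to about $bn^{1/\ell}$. Third, the space of masks is spanned by pieces small enough for one user to send.

### 1.2 Related Work

| Source | Shufflers | Messages per user | Shift per corrupt user |
|---|---|---|---|
| [CZ22], run once per item | 1 | $2s$ | $s/n$ |
| One shuffler per coordinate, as in [AFN+24] | $s$ | $s$ | $1/n$ |
| Theorem 3.2 | 1 | any $k\le s$ | at most $k^\eta\sqrt{s/k}\,/\,n$ |
| Theorem 5.2 | any number | any $k\le s$ | at least $\sqrt{s/k}\,/\,n$ |

*Table 1: Manipulation of histograms over $d=s$ bins, for constant $\varepsilon$ and large $n$. Logarithmic factors are omitted.*

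Cheu, Smith, and Ullman [CSU21] proved that locally private protocols are inherently manipulable in high dimension. Our oblivious attack adapts their approach to the shuffle model. Asi et al. [AFN+24] work in the Euclidean norm, and their manipulation bound is restricted to analyzers that sum the messages. Wang et al. [WLH+26] defend general aggregate queries with a tree of shufflers. Their error under attack is the honest error multiplied by the number of attackers and a polylogarithmic factor. Bitansky, Erabelli, Garg, and Ishai [BEGI25] show that one shuffler can securely compute any function when users follow the protocol.

We borrow several tools. The emulator uses split-and-mix summation [IKOS06], packed secret sharing [FY92], random slots as in DC-nets [Cha88], and the reduction of noisy leakage to rare exposure [DDF14, BBGN19]. Its decoder is in the style of Welch and Berlekamp [WB86], and it measures errors in the sum-rank metric [MK19]. The histogram protocol combines count-sketch [CCF02] with repeated amplification by shuffling, as in [CSOK23]. The fact that $k$ shuffled messages carry $O(k\log n)$ bits about their sender is in the spirit of [BHNS20, CGKM21, AFN+24]. The attacks also use the two-point argument for contamination [CGR18] and a fingerprinting calculation in the style of [BUV14].

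## 2 Preliminaries

### 2.1 Differential Privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal M(\vec x)\in E]\le e^\varepsilon\Pr[\mathcal M(\vec x')\in E]+\delta$ for all events $E$ and all datasets $\vec x,\vec x'$ that differ in one row. Post-processing preserves this property. We call two distributions $\delta'$-*close* if their total variation distance is at most $\delta'$. An algorithm that is $\delta'$-close to $\mathcal M$ on every input is $(\varepsilon,\delta+(1+e^\varepsilon)\delta')$-differentially private.

**Fact 2.1 ([DR14, Theorem 3.20]).** *For any $\delta'>0$, the composition of $b$ algorithms that are each $(\varepsilon_1,\delta_1)$-differentially private is $\big(\varepsilon_1\sqrt{2b\ln(1/\delta')}+b\varepsilon_1(e^{\varepsilon_1}-1),\ b\delta_1+\delta'\big)$-differentially private.*

**Fact 2.2 ([FMT21]).** *Suppose $h$ users run an $(\varepsilon_0,0)$-differentially private randomizer, where $e^{\varepsilon_0}\le h/(16\ln(2/\delta_1))$. Then the multiset of their outputs is $(\varepsilon_1,\delta_1)$-differentially private for*

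$$\varepsilon_1=8\cdot\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}\left(\sqrt{\frac{e^{\varepsilon_0}\ln(4/\delta_1)}{h}}+\frac{e^{\varepsilon_0}}h\right).$$

### 2.2 Shuffle Model and Manipulation

A *$k$-message protocol* $\mathcal P=(\mathcal R,\mathcal A)$ has a randomizer $\mathcal R$, common to all users, that outputs at most $k$ messages from a finite set. The analyzer $\mathcal A$ receives the multiset $\vec y$ of all messages. Both may use public randomness. We identify a multiset with its vector of multiplicities, so $\|\vec y-\vec y'\|_1$ counts insertions and deletions.

**Definition 2.3 (after [BCJM21]).** $\mathcal P$ is *$(\varepsilon,\delta)$-shuffle private* if, for every value of the public randomness and every $h\in[n/2,n]$, the multiset sent by $h$ honest users is $(\varepsilon,\delta)$-differentially private.

**Definition 2.4.** An *attack by $m$ users* chooses at most $m$ users, possibly at random, knowing the dataset and the public randomness. It then reads the other users' messages and sends up to $k$ arbitrary messages for each chosen user. It is *oblivious* if it looks at neither the dataset nor the honest messages.

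### 2.3 Notation for Histograms

Let $1\le s\le d$. Each user holds a string $x_i\in\{0,1\}^d$ with at most $s$ ones, and $\mathrm{hist}(\vec x):=\frac1n\sum_ix_i$. The case $s=1$ is the problem of [CZ22]. The case $s=d$ is that of $d$ arbitrary counting queries.

A protocol has *error $\alpha$ against $m$ users* if, for every dataset and every attack by $m$ users, its output $\vec z$ satisfies $\|\vec z-\mathrm{hist}(\vec x)\|_\infty\le\alpha$ with probability at least $9/10$.

## 3 Our Histogram Protocol

The protocol hashes the domain into $b$ buckets and gives each bucket its own emulated shuffler. A corrupt user then cannot concentrate their messages on one bucket. We state the emulator here and construct it in Section 4.

**Theorem 3.1.** *Fix $\eta>0$. For any $N,b\in\mathbb N$, finite set $\mathcal U$, and $\delta\in(0,1)$, there are algorithms $\mathsf{Enc}$ and $\mathsf{Dec}$ with the following properties. Here $\tilde O$ hides powers of $\log(2Nb|\mathcal U|/\delta)$.*

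*a. $\mathsf{Enc}$ maps $(\mu_1,\dots,\mu_b)\in\mathcal U^b$ to $\tilde O(bN^\eta)$ messages of $\tilde O(1)$ bits. Both algorithms run in time polynomial in $N$, $b$, $\log(|\mathcal U|/\delta)$, and their input length.*

*Now let $h\in[N/10,N]$ users run $\mathsf{Enc}$ on any inputs. Let $\vec y$ be the multiset of their messages, and let $S_a$ be the multiset of their $a$-th inputs.*

*b. With probability at least $1-\delta$, every multiset $\vec y'$ and every $a\in[b]$ satisfy*

$$\|\mathsf{Dec}(\vec y')_a-S_a\|_1\le\|\vec y'-\vec y\|_1/b.$$

*c. The law of $\vec y$ is $\delta$-close to a distribution that depends only on $(S_1,\dots,S_b)$.*

**Parameters.** Let $L:=C_0\ln(2nd/\delta)$ for a large constant $C_0$. If $n<L$, the trivial error $1$ is at most $\sqrt L\,\Psi$, so assume $n\ge L$. Put

$$g:=\beta/\varepsilon^2\in[1,n],\qquad G:=\max\{1,\lfloor n/(gL)\rfloor\},\qquad N:=\lceil 2n/G\rceil.$$

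Users will split into $G$ groups. Note that $\max\{g,L\}\le n/G\le2gL$.

Let $r:=2\lceil\log_2n\rceil$. Fix a family of $r$-wise independent uniform signs $\sigma:[d]\to\{\pm1\}$ with seeds of $O(r\log 2d)$ bits, and let $\mathcal U$ be the set of pairs $(\sigma,\xi)$ with $\xi\in\{\pm1\}$. We apply Theorem 3.1 with error parameter $\delta/(100n)$. There is then a number $1\le\Gamma=\tilde O(g^\eta)$ such that $\mathsf{Enc}$ sends at most $b\Gamma$ messages for every $b\le n$. For a small constant $c>0$, set

$$b:=\max\{1,\lfloor\beta/\Gamma\rfloor\},\quad \rho:=\frac{c\min\{1,\sqrt\beta\}}{L},\quad s':=\left\lceil\frac{6s}b+\log_2(100nb)\right\rceil,\quad W:=2\sqrt{rs'}.$$

When $b=1$, we replace $\mathsf{Enc}$ and $\mathsf{Dec}$ by the identity, which satisfies Parts *b* and *c* trivially. In all cases a user sends at most $\min\{k,b\Gamma\}$ messages, and this is the rate limit that the protocol enforces. Also $b\le\min\{s,n\}$ and

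$$\frac{c^2\beta}{2\Gamma L^2}\le\rho^2b\le\frac{c^2\beta}{L^2}.\tag{1}$$

The public randomness is a uniformly random function $\chi:[d]\to[b]$.

> **Algorithm 1: the randomizer $\mathcal R_{\rm hist}(x)$.**
> 1. For each $a\in[b]$, draw fresh signs $\sigma$ and compute $w\leftarrow\sum_{j:\chi(j)=a}x_j\sigma(j)$. Let $\bar w$ be $w$ clipped to $[-W,W]$. Draw $\xi\in\{\pm1\}$ with mean $\rho\bar w/W$, and set $\mu_a\leftarrow(\sigma,\xi)$.
> 2. Choose one uniform group label in $[G]$. Send the messages of $\mathsf{Enc}(\mu_1,\dots,\mu_b)$, each with this label attached.

> **Algorithm 2: the analyzer $\mathcal A_{\rm hist}$.**
> 1. Run $\mathsf{Dec}$ on each group. Let $\hat S_a$ be the multiset sum of the $a$-th outputs.
> 2. For each $j\in[d]$, report $z_j\leftarrow\frac{W}{\rho n}\sum_{(\sigma,\xi)\in\hat S_{\chi(j)}}\xi\,\sigma(j)$, clipped to $[0,1]$.

**Theorem 3.2.** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. The protocol $\mathcal P_{\rm hist}=(\mathcal R_{\rm hist},\mathcal A_{\rm hist})$ sends at most $k$ messages per user, each of $\tilde O(1)$ bits. Moreover:*

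*a. For every $m$, it has error $\tilde O((\beta/\varepsilon^2)^{3\eta/2}\,\Psi)$ against $m$ users.*

*b. It is $(\varepsilon,\delta)$-shuffle private.*

Rescaling $\eta$ gives Part *i* of Theorem 1.1. We prove the two parts in the next two subsections.

Both proofs use one observation. Fix any set of at least $n/2$ users, and call the labels *balanced* if every group contains between $n/(4G)$ and $2n/G$ of them. This range lies within $[N/10,N]$. By Chernoff bounds, the labels are balanced except with probability $2ne^{-L/16}\le\delta/100$.

### 3.1 Accuracy and Robustness of $\mathcal P_{\rm hist}$

*Proof of Theorem 3.2a.* First let all $n$ users run $\mathcal R_{\rm hist}$, and let $S_a$ be the multiset of their values $\mu_a$. By a Chernoff bound, with probability $0.99$ no user has more than $s'$ items in any bucket. Fix such a $\chi$.

For one user and the bucket $a=\chi(j)$, we have $\mathbb E[w\sigma(j)]=x_j$. By $r$-wise independence, $\mathbb E[w^r]\le(rs')^{r/2}$. Clipping therefore introduces a bias of at most

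$$\mathbb E|w-\bar w|\le\mathbb E[w^r]/W^{r-1}\le W2^{-r}\le W/n.$$

By Hoeffding's inequality and a union bound, with probability $0.99$ all estimates computed from the true multisets $S_a$ have error at most $\frac W\rho\sqrt{2\ln(200d)/n}+\frac Wn$.

With probability $0.98$, the labels are balanced and the event of Theorem 3.1b holds in every group. An attack deletes at most $mb\Gamma$ messages and inserts at most $mb\Gamma$. Summing over groups gives $\|\hat S_a-S_a\|_1\le2m\Gamma$ for every $a$. So the attack moves each estimate by at most $2m\Gamma W/(\rho n)$.

Finally, $W=\tilde O(\sqrt{s/b})$, so (1) gives $W/\rho=\tilde O(\sqrt{\Gamma s/\beta})$. The error is never more than $1$, and hence it is $\tilde O(\Gamma^{3/2}\Psi)$. ∎

### 3.2 Privacy of $\mathcal P_{\rm hist}$

*Proof of Theorem 3.2b.* Fix $\chi$. The labels do not depend on the data, so we condition on labels that are balanced for the honest users. Only the group of the user whose data changes is affected. It has at least $\max\{g,L\}/4$ honest members.

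Each $\mu_a$ is the output of an $(\varepsilon_0,0)$-differentially private randomizer with $e^{\varepsilon_0}=\frac{1+\rho}{1-\rho}\le3$. Apply Fact 2.2 with $\delta_1=\delta/(8b)$. Each of the group's $b$ multisets is $(\varepsilon_1,\delta_1)$-differentially private with $\varepsilon_1=O(\rho\sqrt{L/g})$.

By (1), $\varepsilon_1\sqrt{bL}=O(c\sqrt{\beta/g})=O(c\varepsilon)$. For small $c$, Fact 2.1 with $\delta'=\delta/8$ shows that the $b$ multisets are jointly $(\varepsilon,\delta/4)$-differentially private. By Theorem 3.1c, the group's messages are $\delta/100$-close to a post-processing of these multisets. The final additive parameter is at most $\delta/4+(1+e)\delta/100+\delta/100<\delta$. ∎

## 4 Emulating Many Shufflers with Few Messages

This section proves Theorem 3.1. Its notation is independent of the parameters chosen in Section 3.

**Parameters.** Set

$$\ell:=\lceil6/\eta\rceil,\qquad t:=\lceil(2N)^{1/\ell}\rceil,\qquad \Lambda:=\lceil\log_2(Nb|\mathcal U|/\delta)\rceil+4,$$

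$$B:=b\Lambda,\qquad D:=2\Lambda+1,\qquad \Delta:=4\ell tB,\qquad \Delta':=2\ell tD.$$

Choose a prime $p\in[3\Delta',6\Delta']$, and let $\mathbb F=\mathbb F_p(\omega)$ be an extension of degree $D$. As an additive group, $\mathbb F=\mathbb F_p\times\mathbb F_p^\Lambda\times\mathbb F_p^\Lambda$. We regard $\mathcal U$ as a subset of $\mathbb F_p^\Lambda$.

A *lane* is an element $c\in[b]\times[\Lambda]$. The lanes $(a,\cdot)$ serve the $a$-th emulated shuffler. Fix $J'\subseteq\mathbb F_p$ of size $3\Delta'$, a set $J\subseteq\mathbb F$ of size $3\Delta$, and distinct points $\gamma_c\in\mathbb F\setminus J$, one per lane. There is room for them because $p\ge12\ell t\Lambda$ and $p^{D-1}\ge2b$.

**Rank-one matrices.** Fix $H\subseteq\mathbb F_p$ of size $t$. The *slots* are the points of $Z:=H^\ell$, and there are $T:=t^\ell\ge2N$ of them. For $\zeta\in Z$, let $\nu_\zeta$ be the product of univariate Lagrange polynomials that equals $1$ at $\zeta$ and $0$ on the rest of $Z$. For $w\in\mathbb F^\ell$, define

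$$\nu(w):=(\nu_\zeta(w))_{\zeta\in Z},\qquad\Phi(w):=\nu(w)\nu(w)^{\top}.$$

The matrix $\Phi(w)$ has rank at most one, and its entries have total degree at most $2\ell(t-1)$ in $w$. At a slot $\zeta$, the only nonzero entry of $\Phi(\zeta)$ is a $1$ in position $(\zeta,\zeta)$.

**Arrays.** Let $\Sigma:=\mathbb F_p^\ell$. Its size is

$$q:=p^\ell\le(12\ell D)^\ell\,T=\tilde O(N).\tag{2}$$

A *cell* is a pair $(j,j')\in J\times J'$, and there are $K:=9\Delta\Delta'$ cells. A *position* is a triple $(j,j',w)$ with $w\in\Sigma$. An *array* $A$ assigns an element of $\mathbb F$ to each position. It defines one matrix per cell:

$$M_A(j,j'):=\sum_{w\in\Sigma}A(j,j',w)\,\Phi(w).$$

We call $A$ *well formed* if there are matrix polynomials $P_j$ of degree at most $\Delta'$, for $j\in J$, and $P$ of degree at most $\Delta$, such that

$$M_A(j,j')=P_j(j')\quad\text{and}\quad P_j(\omega)=P(j)\qquad\text{for all }j\in J,\ j'\in J'.$$

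These polynomials are unique. The *payload* of $A$ is $(P(\gamma_c))_c$, which is a linear function on the space of well-formed arrays. Let $\mathcal N$ be its kernel.

We partition the positions into *blocks* in $\ell+2$ ways. In the $i$-th partition, for $i\le\ell$, only $w_i$ varies within a block. In the next, only $j'$ varies. In the last, $(j,j')$ varies and $w$ is fixed. Every block has at most $K$ positions. For a block $\mathcal B$, let $\mathcal N_{\mathcal B}$ be the space of arrays in $\mathcal N$ that vanish outside $\mathcal B$.

**The algorithms.** A *write* is a position together with a value in $\mathbb F$. Put

$$\Lambda':=\ln\frac{8(\ell+2)Kq}{\delta},\qquad F:=\left\lceil\frac{20\,q\ln q}{N}\left(\frac{6K}B\right)^2\right\rceil.$$

Let $V$ be the number of writes that one user makes below, and let $\kappa:=\lceil\log_2(32|\mathbb F|N^2V^2/\delta^2)\rceil$.

> **Algorithm 3: $\mathsf{Enc}(\mu_1,\dots,\mu_b)$.**
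> 1. For each $a\in[b]$, draw a uniform tag in $\mathbb F_p^\Lambda$ and form the *record* $(1,\mathrm{tag},\mu_a)\in\mathbb F$. For each lane $c=(a,\cdot)$, let $\lambda_c$ be this record and draw a uniform slot $\zeta_c$.
> 2. Let $\lambda\in\mathbb F[X]$ have degree below $B$ and satisfy $\lambda(\gamma_c)=\lambda_c$ for all $c$. Draw $f\in\mathbb F[X]^\ell$ of degree below $2B$, uniformly subject to $f(\gamma_c)=\zeta_c$ for all $c$.
> 3. For each $j\in J$, let $f_j\in\mathbb F_p[X]^\ell$ be the unique vector of degree below $D$ with $f_j(\omega)=f(j)$.
> 4. *Data writes.* For each cell $(j,j')$, write $\lambda(j)$ at $(j,j',f_j(j'))$.
> 5. *Mask writes.* From each partition, having $R$ blocks say, draw $\lceil10R\Lambda'/N\rceil$ blocks uniformly and independently. For each drawn block $\mathcal B$, draw a uniform array in $\mathcal N_{\mathcal B}$ and write its entries on $\mathcal B$, including the zeros.
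> 6. *Blank writes.* In each cell, write $0$ at $F$ independent uniform positions.
> 7. Split the value of each write into $\kappa$ uniform additive shares. Send each share, with its position, as one message.

The decoder uses two linear-algebraic routines.

**Claim 4.1 (Extrapolation).** *Let $J\subseteq\mathbb F$ have size $3\Delta$, for any $\Delta\ge1$, and let $\gamma\in\mathbb F\setminus J$. From $T\times T$ matrices $(M_j)_{j\in J}$ one can compute in polynomial time a matrix $\hat M$ such that every matrix polynomial $P$ of degree at most $\Delta$ satisfies*

$$\operatorname{rank}(\hat M-P(\gamma))\le\frac2\Delta\sum_{j\in J}\operatorname{rank}(M_j-P(j)).$$

**Claim 4.2 (Diagonal recovery).** *From a square matrix $M$ one can compute in polynomial time a vector $\hat u$ that differs from every vector $u$ in at most $2\operatorname{rank}(M-\operatorname{diag}u)$ entries.*

> **Algorithm 4: $\mathsf{Dec}(\vec y')$.**
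> 1. Add up the shares at each position to obtain an array $A'$.
> 2. For each $j\in J$, extrapolate $(M_{A'}(j,j'))_{j'\in J'}$ to the point $\omega$, obtaining $M_j$.
> 3. For each lane $c$, extrapolate $(M_j)_{j\in J}$ to the point $\gamma_c$. Apply Claim 4.2 to the result, obtaining $\hat u_c\in\mathbb F^Z$.
> 4. For each $a$, collect the *set* of entries of the form $(1,\mathrm{tag},\mu)$, with $\mu\in\mathcal U$, that appear in the vectors $\hat u_{(a,\cdot)}$. Output the multiset of their components $\mu$.

For the analysis, define the *table* $u_c\in\mathbb F^Z$ of lane $c$. Its entry $u_c(\zeta)$ is the sum of $\lambda_c$ over all users who chose $\zeta_c=\zeta$. Let $A$ be the array obtained by adding up all writes of the $h$ users.

**Claim 4.3.** *The sum of the data writes is well formed with payload $(\operatorname{diag}u_c)_c$. The same holds for $A$.*

*Proof.* For one user's data writes, take $P_j(X)=\lambda(j)\Phi(f_j(X))$ and $P(X)=\lambda(X)\Phi(f(X))$. Their degrees are at most $2\ell(t-1)D\le\Delta'$ and $B+4\ell(t-1)B\le\Delta$. We have $P_j(\omega)=P(j)$ and $P(\gamma_c)=\lambda_c\Phi(\zeta_c)$. Now sum over users. The masks lie in $\mathcal N$, and blank writes add nothing. ∎

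### 4.1 Message Complexity of the Emulator

*Proof of Theorem 3.1a.* We have $K/B=72\ell^2t^2D$, so $K=\tilde O(bt^2)$. By (2), $F=\tilde O(t^4)$. There are $Kq$ positions, so each partition causes at most $K+10Kq\Lambda'/N=\tilde O(K)$ mask writes. Hence $V=\tilde O(bt^6)=\tilde O(bN^\eta)$. Both $\kappa$ and the message length are $\tilde O(1)$. Every step is sampling or linear algebra over $\mathbb F$ in polynomial dimension. ∎

### 4.2 Robustness of the Emulator

*Proof of Claim 4.1.* Compute the linear space

$$\mathcal W:=\{(v,v')\in\mathbb F[X]^T\times\mathbb F[X]^T:\ \deg v<\Delta,\ \deg v'<2\Delta,\ v'(j)=M_jv(j)\ \ \forall j\in J\}.$$

Let $U:=\{v(\gamma):(v,v')\in\mathcal W\}$. Choose pairs $(v_i,v_i')\in\mathcal W$ such that the $v_i(\gamma)$ form a basis of $U$. Output any $\hat M$ with $\hat Mv_i(\gamma)=v_i'(\gamma)$ for all $i$.

Now fix $P$. Put $E_j:=M_j-P(j)$ and $R:=\sum_j\operatorname{rank}E_j$. The matrix $\hat M-P(\gamma)$ maps $U$ into

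$$U':=\{v'(\gamma)-P(\gamma)v(\gamma):(v,v')\in\mathcal W\}.$$

So its rank is at most $(T-\dim U)+\dim U'$. We bound each term by $R/\Delta$.

For the first term, let $\mathcal K$ be the space of $v$ with $\deg v<\Delta$ and $E_jv(j)=0$ for all $j$. Then $\dim\mathcal K\ge T\Delta-R$. If $v\in\mathcal K$, then $(v,Pv)\in\mathcal W$, so $v(\gamma)\in U$.

Let $\mathcal K_i$ consist of the elements of $\mathcal K$ divisible by $(X-\gamma)^i$. Since $\gamma\notin J$, dividing such an element by $(X-\gamma)^i$ gives another element of $\mathcal K$. Evaluating the quotient at $\gamma$ defines a linear map $\mathcal K_i\to U$ with kernel $\mathcal K_{i+1}$. As $\mathcal K_\Delta=0$, we get $\dim\mathcal K\le\Delta\dim U$. Thus $T-\dim U\le R/\Delta$.

For the second term, let $r=\dim U'$. Choose vectors $e_1,\dots,e_r$ of the form $v'-Pv$, with $(v,v')\in\mathcal W$, whose values at $\gamma$ are independent. They are independent over $\mathbb F[X]$, because some $r\times r$ minor is nonzero at $\gamma$. So the $r\Delta$ vectors $X^ie_{i'}$, for $0\le i<\Delta$ and $i'\in[r]$, are independent over $\mathbb F$.

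These vectors have degree below $3\Delta$, so evaluation on $J$ is injective on their span. Their values at $j$ lie in the image of $E_j$. The product of these images has dimension $R$, and hence $r\Delta\le R$. ∎

*Proof of Claim 4.2.* If $M$ is diagonal, output its diagonal. It differs from $u$ in exactly $\operatorname{rank}(M-\operatorname{diag}u)$ entries.

Otherwise choose $i\ne i'$ with $M_{ii'}\ne0$. Set $\hat u_i=\hat u_{i'}=0$, and recurse on the matrix

$$M'_{xy}:=M_{xy}-M_{xi'}M_{iy}/M_{ii'},\qquad x,y\notin\{i,i'\}.$$

Let $E:=M-\operatorname{diag}u$, and let $u'$ be $u$ without entries $i,i'$. The subtracted term uses only off-diagonal entries, on which $M$ and $E$ agree. So $M'-\operatorname{diag}u'$ is a submatrix of the Schur complement of $E$ at the pivot $(i,i')$, and it has rank at most $\operatorname{rank}E-1$. The claim follows by induction. ∎

*Proof of Theorem 3.1b.* Consider three bad events.

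1. Some record shares its slot with another in all $\Lambda$ of its lanes. Since $T\ge2N$, this has probability at most $Nb2^{-\Lambda}$.
2. Two records for the same $a$ have the same tag. This has probability at most $bN^2p^{-\Lambda}$.
3. Some slot of some lane receives more than $p$ records. This has probability at most $BT(N/T)^{p+1}\le BN2^{-p}$.

Each bound is at most $\delta/16$. Assume none of the events occurs. Then an entry of $u_c$ has first coordinate $1$ exactly when its slot received one record. So the last step of $\mathsf{Dec}$, applied to the true tables, returns $S_1,\dots,S_b$.

Take any $\vec y'$ and let $e:=\|\vec y'-\vec y\|_1$. The arrays $A'$ and $A$ differ in at most $e$ positions. Each position contributes a matrix of rank at most one. With $P_j$ and $P$ the polynomials of $A$, this gives

$$\sum_{j,j'}\operatorname{rank}\big(M_{A'}(j,j')-P_j(j')\big)\le e.$$

Since $\omega\notin J'$, Claim 4.1 yields $\sum_j\operatorname{rank}(M_j-P(j))\le2e/\Delta'$. A second application shows that the matrix computed for lane $c$ is within rank $4e/(\Delta\Delta')$ of $P(\gamma_c)=\operatorname{diag}u_c$. By Claim 4.2, $\hat u_c$ has at most $8e/(\Delta\Delta')$ wrong entries.

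Each wrong entry removes at most one record from the collected set and adds at most one. Therefore

$$\|\mathsf{Dec}(\vec y')_a-S_a\|_1\le\frac{16\Lambda e}{\Delta\Delta'}=\frac{2e}{\ell^2t^2Db}\le\frac eb.\qquad∎$$

### 4.3 Privacy of the Emulator

We now prove Theorem 3.1c. Tags and slots are drawn independently for each user and each $a$. So the joint law of the tables $(u_c)_c$ depends only on $(S_1,\dots,S_b)$.

Condition on all tags and slots. It suffices to show that $\vec y$ is $\delta$-close to a distribution determined by $h$ and the tables. Let $\vec n$ record the number of writes at each position. We show that $\vec y$ reveals only $(A,\vec n)$, that $A$ reveals only the tables, and that $\vec n$ reveals nothing.

#### 4.3.1 Step One

The following is the split-and-mix lemma of [IKOS06]. Appendix A gives a proof with these constants.

**Claim 4.4.** *Split each of $r\ge1$ elements of $\mathbb F$ into $\kappa$ uniform additive shares. For two tuples with the same sum, the multisets of shares are $(r-1)\sqrt{2|\mathbb F|2^{-\kappa}}$-close.*

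Fix all writes. At each position that has a write, replace the written values by their sum followed by zeros. By Claim 4.4, this changes the law of $\vec y$ by at most $NV\sqrt{2|\mathbb F|2^{-\kappa}}\le\delta/4$. So $\vec y$ is $\delta/4$-close to a fixed post-processing of $(A,\vec n)$.

#### 4.3.2 Step Two

**Claim 4.5.** *The spaces $\mathcal N_{\mathcal B}$, over all blocks $\mathcal B$, span $\mathcal N$.*

*Proof.* Define $\pi:\mathbb F^\Sigma\to\mathbb F^{T\times T}$ by $\pi(v)=\sum_wv_w\Phi(w)$. Let $\iota:\operatorname{im}\pi\to\mathbb F^\Sigma$ be a linear right inverse. Take $A_0\in\mathcal N$, with polynomials $P_j$ and $P$. By interpolation, the coefficients of each $P_j$ lie in $\operatorname{im}\pi$, and then so do those of $P$. Write

$$A_0(j,j',\cdot)=\iota P(j)\ +\ \iota\big(P_j(j')-P_j(\omega)\big)\ +\ \big(A_0(j,j',\cdot)-\iota P_j(j')\big).$$

Restrict the first term to one value of $w$. Its entries are $r(j)$, for a polynomial $r$ of degree at most $\Delta$ that vanishes at every $\gamma_c$. This array is supported on one block. It lies in $\mathcal N$, with constant inner polynomials $r(j)\Phi(w)$ and outer polynomial $r(X)\Phi(w)$.

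Restrict the second term to one pair $(j,w)$. Its entries are $r(j')$, for a polynomial $r$ of degree at most $\Delta'$ that vanishes at $\omega$. This array is also supported on one block. It lies in $\mathcal N$, with $j$-th inner polynomial $r(X)\Phi(w)$ and all other polynomials zero.

The third term lies in $\ker\pi$ in every cell, and every such array is in $\mathcal N$. It remains to span $\ker\pi$ by vectors supported on axis-parallel lines of $\Sigma$. Let $\mathcal V:=\mathbb F^{\mathbb F_p}$, and let $\mathcal C\subseteq\mathcal V$ be spanned by the products of two univariate Lagrange polynomials of $H$. As functions on $\Sigma$, the entries of $\Phi$ span $\mathcal C^{\otimes\ell}$. Hence

$$\ker\pi=(\mathcal C^{\otimes\ell})^\perp=\sum_{i=1}^\ell\mathcal V^{\otimes(i-1)}\otimes\mathcal C^\perp\otimes\mathcal V^{\otimes(\ell-i)}.$$

Expanding the factors $\mathcal V$ in the standard basis gives the required vectors. ∎

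A given block is drawn by none of the $h\ge N/10$ users with probability at most $e^{-\Lambda'}$. There are at most $(\ell+2)Kq$ blocks, so all are drawn except with probability $\delta/8$.

Condition on the users' polynomials, their blank writes, and the blocks they draw. These determine $\vec n$. If all blocks are drawn, Claim 4.5 shows that the total mask is uniform on $\mathcal N$. By Claim 4.3, $A$ is then uniform among well-formed arrays with payload $(\operatorname{diag}u_c)_c$.

Thus $(A,\vec n)$ is $\delta/8$-close to $(A^*,\vec n)$, where $A^*$ is such a uniform array, drawn independently of $\vec n$.

#### 4.3.3 Step Three

The positions of the data writes depend on the slots. The next claim, proved in Appendix A, shows that blank writes hide most of them.

**Claim 4.6.** *Let $Q_w$ be the law of the multiset consisting of $w\in\Sigma$ and $r\ge1$ independent uniform elements of $\Sigma$. There are a number $\tau\le\sqrt{2q\ln q/r}$ in $[0,1]$ and distributions $Q^*$ and $Q'_w$ such that $Q_w=(1-\tau)Q^*+\tau Q'_w$ for all $w$.*

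Fix one user, and consider the counts produced by that user's data writes together with everyone's blank writes. Apply Claim 4.6 in each cell with $r=hF$. Our choice of $F$ gives $\tau\le B/(6K)$.

So these counts can be generated as follows. Each cell is independently *exposed* with probability $\tau$. An unexposed cell is sampled from $Q^*$. An exposed cell $(j,j')$ is sampled from a distribution determined by $f(j)$.

The probability that at least $B$ cells are exposed is at most $(eK\tau/B)^B\le2^{-B}$. Otherwise the counts depend on the values of $f$ at fewer than $B$ points of $J$. Since $f$ is uniform of degree below $2B$ subject to $B$ constraints outside $J$, these values are uniform and independent, whatever the user's slots are.

All other contributions to $\vec n$ are independent of these counts and of the user's slots. Changing one user's slots to fixed default values therefore changes the law of $\vec n$ by at most $2^{-B}$. Changing all users in turn costs at most $N2^{-B}\le\delta/16$, and leaves a law that depends only on $h$.

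The three steps lose at most $\delta/4+\delta/8+\delta/16<\delta$. This completes the proof of Theorem 3.1. ∎

## 5 Manipulation Attacks Against Every Protocol

Throughout this section, $\varepsilon\le1$, $\delta\le\varepsilon^3/s$, and $\mathcal P$ is any $(\varepsilon,\delta)$-shuffle private $k$-message protocol. We use only the first $s$ bins, so inputs lie in $\{0,1\}^s$. Both attacks use the following claim, proved in Appendix A.

**Claim 5.1.** *Fix the public randomness. Let $h\in[n/2,n]$ users hold independent inputs with independent bits, where bit $j$ has mean $v_j\in[1/4,3/4]$. Let $\vec y$ be the multiset of all their messages and $\vec y_1$ that of the first user. Then*

$$\sum_j\mathbb E\big[(\mathbb E[x_{1,j}\mid\vec y]-v_j)^2\big]=O(\varepsilon^2),$$

$$\sum_j\mathbb E\big[(\mathbb E[x_{1,j}\mid\vec y_1]-v_j)^2\big]=O(\min\{s,\,k\ln(en)\}).$$

### 5.1 An Oblivious Attack

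**Theorem 5.2.** *If $\mathcal P$ has error $\alpha$ against oblivious attacks by $m\le n$ users, then*

$$\alpha=\Omega\left(\min\left\{1,\ \frac mn\sqrt{\frac{s}{k\ln(en)}}\right\}\right).$$

*Proof.* Assume $m\ge1$. Running the randomizer on false inputs already forces $\alpha\ge m/(2n)$.

Let $x$ be uniform on $\{0,1\}^s$. Let $Q_{j,0}$ and $Q_{j,1}$ be the laws of the multiset $\mathcal R(x)$ given $x_j=0$ and $x_j=1$. Their total variation distance is $\tau_j=2\,\mathbb E\big|\mathbb E[x_j\mid\mathcal R(x)]-\frac12\big|$. By Claim 5.1, there is a bin $j$ for which the mean $\bar\tau$ of $\tau_j$ over the public randomness is $O(\sqrt{k\ln(en)/s})$. Put $n_1:=\min\{n,\lfloor m/(4\bar\tau)\rfloor\}$, with $n_1=n$ if $\bar\tau=0$.

Define two worlds, indexed by $a\in\{0,1\}$. In world $a$, the first $n_1$ users have bit $j$ equal to $a$ and the remaining users have bit $j$ equal to $0$. All other bits are uniform.

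The attack corrupts each of the first $n_1$ users independently with probability $\tau_j/(1+\tau_j)$. A corrupt user samples messages from $(Q_{j,1-a}-Q_{j,a})_+/\tau_j$. In both worlds, each of these $n_1$ users then has the law

$$\max\{Q_{j,0},Q_{j,1}\}/(1+\tau_j).$$

The attack gives up if it selects more than $m$ users. By Markov's inequality this has probability at most $1/4$, so the analyzer's views in the two worlds are $1/2$-close. The frequencies of bin $j$ differ by $n_1/n$. If $\alpha<n_1/(2n)$, the estimate would distinguish the worlds with advantage $4/5$. Hence $\alpha\ge\max\{m,n_1\}/(2n)$. ∎

This proof needs privacy only when all $n$ users are honest. Also, corrupt users send only multisets that an honest user could send. The theorem therefore remains true with any number of separately limited shufflers.

The same attack defeats top-item selection, the application that motivated [CZ22].

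**Corollary 5.3.** *Let $s\ge2$ and $n\ge C\log s$ for a large constant $C$. Suppose that, under every oblivious attack by $m$ users, $\mathcal P$ outputs with probability $9/10$ a bin whose frequency is less than $1/4$ below the largest. Then $k=\Omega\big((m/n)^2s/\ln(en)\big)$.*

*Proof.* Otherwise $m\ge4\bar\tau n$, so $n_1=n$ above. Bin $j$ then has frequency $a$ in world $a$. With probability $0.99$, the other $s-1$ bins have frequencies in $(1/4,3/4)$. A correct output is then $j$ in world $1$ and not $j$ in world $0$. This contradicts the views being $1/2$-close. ∎

### 5.2 An Attack for All Parameters

**Theorem 5.4.** *Let $\beta':=\min\{k\ln(en),s,\varepsilon^2n\}$. If $\mathcal P$ has error $\alpha$ against $m\le n/2$ users, then for an absolute constant $c>0$,*

$$\alpha+\frac2{\sqrt n}\ \ge\ \theta:=\min\left\{\frac14,\ c\cdot\frac{m+\sqrt n}{n}\sqrt{\frac s{\beta'}}\right\}.$$

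Since $\beta'\le\beta\ln(en)$, this gives Part *ii* of Theorem 1.1.

*Proof.* Corrupt the last $m$ users, and let $\vec y$ be the multiset sent by the other $h=n-m$. Draw all inputs as in Claim 5.1, with $\vec v\in[\frac12-\theta,\frac12+\theta]^s$. For fixed public randomness, define

$$\phi_j(\vec v):=\mathbb E\left[\Big(\mathbb E\Big[\sum_{i\le h}(x_{i,j}-v_j)\ \Big|\ \vec y\Big]\Big)^2\right].$$

By symmetry, $\phi_j=h^2\,\mathbb E[(\mathbb E[x_{1,j}\mid\vec y]-v_j)^2]$. Conditioning on each user's messages separately can only increase the second moment, and it makes the summands independent. So also $\phi_j\le h\,\mathbb E[(\mathbb E[x_{1,j}\mid\vec y_1]-v_j)^2]$. Claim 5.1 now gives

$$\sum_j\phi_j(\vec v)=O(n\beta').\tag{3}$$

For any real function $f$ of $\vec y$, differentiating the input distribution and applying Cauchy–Schwarz gives

$$\left|\frac{\partial}{\partial v_j}\mathbb Ef\right|=\frac{\big|\mathrm{Cov}\big(f,\sum_{i\le h}x_{i,j}\big)\big|}{v_j(1-v_j)}\le6\sqrt{\mathrm{Var}(f)\,\phi_j(\vec v)}.\tag{4}$$

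Let $\Xi:=6\int_{1/2-\theta}^{1/2+\theta}\sqrt{\phi_j(\vec v)}\,dv_j$. Average over a uniform $j$ and uniform values of the other coordinates of $\vec v$. By (3) and concavity of the square root, we can fix $j$ and those coordinates so that

$$\mathbb E[\Xi]=O\big(\theta\sqrt{n\beta'/s}\big),$$

where the expectation is over the public randomness. Let $\vec y^+$ and $\vec y^-$ be the honest multisets in the two worlds $v_j=\frac12\pm\theta$.

For fixed public randomness, we compare them in two ways. Integrating (4) for indicator functions shows that they are $\Xi$-close. Next, let $f$ be $1$-Lipschitz for $\|\cdot\|_1$. Changing one user's messages changes $f$ by at most $2k$, so $\mathrm{Var}(f)\le nk^2$ by the Efron–Stein inequality. By (4) and Kantorovich duality, some coupling has $\mathbb E\|\vec y^+-\vec y^-\|_1\le k\sqrt n\,\Xi$.

Use a maximal coupling if $m<\sqrt n$, and use the latter coupling otherwise. Either way, for small $c$,

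$$\Pr\big[\|\vec y^+-\vec y^-\|_1>mk\big]\le\frac{\sqrt n}{\max\{m,\sqrt n\}}\,\mathbb E[\Xi]\le\frac1{10}.$$

In each world, the attack reads the honest multiset and samples its partner under the coupling. If the two are within distance $mk$, it sends the messages that the partner has and the honest multiset lacks. The analyzer then receives the coordinatewise maximum of $\vec y^+$ and $\vec y^-$. So its views in the two worlds are $1/10$-close.

By Chebyshev's inequality, $\mathrm{hist}_j(\vec x)$ is within $2/\sqrt n$ of $v_j$ except with probability $1/16$. If $\alpha+2/\sqrt n<\theta$, comparing $z_j$ with $1/2$ would distinguish the worlds with advantage at least $1-2(\frac1{10}+\frac1{16})>\frac1{10}$. This is a contradiction. ∎

## Appendix A: Technical Claims

*Proof of Claim 4.4.* First take two values $a,a'$ and list their $2\kappa$ shares in random order. Relative to the uniform distribution on $\{u\in\mathbb F^{2\kappa}:\sum_iu_i=a+a'\}$, this list has density

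$$\varrho(u)=|\mathbb F|\cdot\Pr_S\Big[\sum_{i\in S}u_i=a\Big],$$

where $S$ is a uniform $\kappa$-subset of $[2\kappa]$.

Suppose another $\kappa$-subset $S'$ is neither $S$ nor its complement. Then $S\setminus S'$, $S'\setminus S$, and the complement of $S\cup S'$ are all nonempty. So under the uniform distribution, the sums over $S$ and $S'$ are independent and uniform. Hence

$$\mathrm{Var}(\varrho)\le2|\mathbb F|\Big/\binom{2\kappa}{\kappa}\le2|\mathbb F|2^{-\kappa}.$$

The list is $\frac12\sqrt{\mathrm{Var}(\varrho)}$-close to uniform, which proves the case $r=2$ by the triangle inequality. In general, two tuples with the same sum are connected by $r-1$ steps that each change two entries and preserve their sum. ∎

*Proof of Claim 4.6.* Let $Q$ be the law of the counts $(c_w)_{w\in\Sigma}$ of $r+1$ uniform elements, and let $\bar c:=(r+1)/q$. The multinomial formula gives $Q_w(\vec c)=Q(\vec c)\,c_w/\bar c$. Take $(1-\tau)Q^*:=\min_wQ_w$. Then

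$$\tau=\mathbb E_Q\big[\max_w(\bar c-c_w)\big]/\bar c.$$

Each $c_w$ is binomial with mean $\bar c$, so $\mathbb E\,e^{\theta(\bar c-c_w)}\le e^{\bar c\theta^2/2}$ for $\theta>0$. By Jensen's inequality, the expected maximum is at most $(\ln q)/\theta+\bar c\theta/2$. Optimizing over $\theta$ gives $\tau\le\sqrt{2\ln q/\bar c}$. ∎

*Proof of Claim 5.1.* By Pinsker's inequality and the independence of the bits of $x_1$, any random variable $Y$ satisfies

$$\sum_j\mathbb E\big[(\mathbb E[x_{1,j}\mid Y]-v_j)^2\big]\le\tfrac12\sum_jI(x_{1,j};Y)\le\tfrac12I(x_1;Y).$$

So it suffices to bound $I(x_1;\vec y)$ and $I(x_1;\vec y_1)$.

Let $P$ be the joint law of $(x_1,\vec y)$, let $Q$ be the product of its marginals, and let $\varrho:=P/Q$. Every input has probability at least $4^{-s}$, so $\varrho\le4^s$. By privacy, $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged.

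For $E=\{\varrho>e^{2\varepsilon}\}$, this gives $P(E)\le e^{-\varepsilon}P(E)+\delta$, so $P(E)\le2\delta/\varepsilon$. In the same way, $Q(\varrho<e^{-2\varepsilon})\le2\delta/\varepsilon$.

Now $I(x_1;\vec y)=\mathbb E_Q[\psi(\varrho)]$ for $\psi(u)=u\ln u-u+1$. We use $\psi(u)\le(u-1)^2$ on $[e^{-2\varepsilon},e^{2\varepsilon}]$, $\psi(u)\le u\ln u$ above this interval, and $\psi(u)\le1$ below it. Since $\delta\le\varepsilon^3/s$,

$$I(x_1;\vec y)\le(e^{2\varepsilon}-1)^2+\frac{2\delta}\varepsilon(s\ln4+1)=O(\varepsilon^2).$$

Finally, $\vec y_1$ consists of at most $k$ of the at most $nk$ messages in $\vec y$. Given $\vec y$, it takes at most $\sum_{i\le k}\binom{nk}i\le(en)^k$ values. Hence $I(x_1;\vec y_1)\le I(x_1;\vec y)+k\ln(en)$. Also $I(x_1;\vec y_1)\le s\ln2$. ∎
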